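\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lm}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{defi}[thm]{DEFINITION}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\rmk}{\medskip\noindent{\bf Remark:} }
\numberwithin{equation}{section}

\begin{document}

\title{\bf Subadditivity of the Entropy and Brascamp--Lieb Inequalities for Lipschitz Perturbations of Rank One and Simple Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the sharp subadditivity inequality of Carlen and Cordero-Erausquin, and the Brascamp--Lieb inequality dual to it, to nonlinear maps that are only Lipschitz. For real valued maps satisfying an orientation and injectivity condition, we prove an inequality with an explicit Jacobian weight and exactly the linear constant, for all exponents at which that constant is finite. For maps of any rank, we prove that perturbing a simple datum by maps with a small Lipschitz constant $\eps$ changes the best constant, on all of $\R^n$, by at most $C\eps$. In both cases it follows that the local nonlinear Brascamp--Lieb inequality holds for $C^1$ maps, with asymptotically sharp constant. We also obtain sharp Young and entropy power inequalities for monotone Lipschitz binary operations on $\R$. Data of higher rank that are not simple are not treated.
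\end{abstract}

\centerline{Mathematics Subject Classification Numbers: 26D15, 94A17}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $f$. With the sign convention of \cite{CC}, its entropy is
$$S(X)=\int_{\R^n}f\ln f\dd x\ .$$
Given maps $p_j:\R^n\to\R^{n_j}$ and numbers $c_j>0$, $1\le j\le m$, consider the subadditivity inequality
\begin{equation}\label{sub}
\sum_{j=1}^m c_jS(p_j(X))\le S(X)+D
\end{equation}
and the Brascamp--Lieb inequality for nonnegative functions $f_j$,
\begin{equation}\label{bl}
\int_{\R^n}\prod_{j=1}^m f_j(p_j(x))^{c_j}\dd x\le e^D\prod_{j=1}^m\Big(\int f_j\Big)^{c_j}\ .
\end{equation}
Carlen and Cordero-Erausquin \cite{CC} showed that these are equivalent, with the same $D$, whether or not the maps are linear. For linear functionals $p_j(x)=a_j\cdot x$ they then determined the best $D$ and the cases of equality in (\ref{sub}). The linear theory of (\ref{bl}), for maps $B_j$ of any rank, is developed in \cite{BL,L,B,BCCT}.

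Suppose that $D$ is finite for the linear maps $B_j$, and that $p_j-B_j$ has Lipschitz constant at most $\eps$. This paper is about two questions.
\medskip

\noindent{\it (1)} Is the best constant for the maps $p_j$ finite when $\eps$ is small?
\medskip

\noindent{\it (2)} Is it bounded by the linear constant plus an error that vanishes with $\eps$?
\medskip

The closest earlier result is the nonlinear Brascamp--Lieb theorem of Bennett, Bez, Buschenhenke, Cowling and Flock \cite{BBBCF}. It says that if the $p_j$ are $C^2$ submersions whose derivatives at $x_0$ have a finite constant, then (\ref{bl}) holds on a small enough neighborhood of $x_0$, with a constant as close as one likes to the linear one. The proof is an induction on scales. The errors made at successive scales are summable because the oscillation of the derivatives decays like a power of the scale. For a Lipschitz perturbation there is no decay at all, since it may be equally far from linear at every scale, small or large. Even for $C^1$ maps the errors need not be summable.

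More is known for maps of Loomis--Whitney type \cite{BCW,BB,KS}, and for the Loomis--Whitney inequality itself $C^1$ regularity suffices \cite{CHV}. Duncan \cite{D1} has proved a global weighted inequality for algebraic maps, with a constant depending on the degrees. We know of no earlier answer to {\it (1)} or {\it (2)} for the general class of {\em simple} data, namely those for which $\sum_jc_jn_j=n$ and
\begin{equation}\label{simple}
\dim V<\sum_{j=1}^m c_j\dim(B_jV)\qquad\text{for every subspace }\{0\}\ne V\ne\R^n\ .
\end{equation}
Our basic result is the following.
\medskip

{\it The answer to both questions is ``yes'', with an error $O(\eps)$, for every simple datum, and for every datum of rank one (all $n_j=1$) with finite constant.}
\medskip

Rank one is the setting of the Euclidean theorem of \cite{CC}. There, finiteness alone can be obtained from changes of variables and H\"older's inequality, and the point is the sharp constant. We obtain it in a weighted inequality that requires no smallness. For example, let $\varphi$ be a Lipschitz function on $\R^2$ with positive partial derivatives, and let $0<c_j<1$ with $c_1+c_2+c_3=2$. Then
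\begin{equation}\label{young}
\int_{\R^2}f_1(x)^{c_1}f_2(y)^{c_2}f_3(\varphi(x,y))^{c_3}\,\varphi_x^{1-c_1}\varphi_y^{1-c_2}\dd x\dd y
\le\prod_{j=1}^3\left(\frac{(1-c_j)^{1-c_j}}{c_j^{c_j}}\right)^{1/2}\Big(\int f_j\Big)^{c_j}.
\end{equation}
For $\varphi(x,y)=x+y$ this is Young's inequality with its best constant.

In higher rank, finiteness is itself the main difficulty, and we do not attempt to sum errors over scales. We show instead that there is a gap: once the best constant is known to be below a fixed large number, it is within $C\eps$ of the linear one. The perturbation is then switched on in steps too small to cross the gap. The proof uses simplicity in an essential way. For data of higher rank that are not simple, which \cite{BBBCF} covers in the $C^2$ case, we leave the two questions open.

Section 2 fixes notation and states the known results that we use. Section 3 treats rank one, and Section 4 treats simple data. In Section 5 we deduce the local inequality for $C^1$ maps, the inequality (\ref{young}), and a nonlinear entropy power inequality.

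\section{Duality and the linear theory}

A {\em datum} $(B,c)$ consists of surjective linear maps $B_j:\R^n\to\R^{n_j}$, with $n_j\ge1$ and $\bigcap_j\ker B_j=\{0\}$, and numbers $c_j>0$ with $\sum_jc_jn_j=n$. We call $p=(p_1,\dots,p_m)$ an {\em $\eps$-perturbation} of $B$ if each $p_j-B_j$ has Lipschitz constant at most $\eps$ on $\R^n$. We always take $\eps>0$ so small that $p$ is proper, and that each $p_j$, together with the orthogonal projection onto $\ker B_j$, forms a bi-Lipschitz system of coordinates.

A random vector $X$ is {\em admissible} if it has a density, finite entropy and finite second moment. Then $S(p_j(X))$ is finite. Indeed, the second moment bounds it from below, and classical subadditivity in the coordinates just mentioned bounds it from above. Put
$$F_p(X)=\sum_{j}c_jS(p_j(X))-S(X)\ ,\qquad D(p)=\sup_{X\ {\rm admissible}}F_p(X)\ ,$$
and write $\Lambda_p(f)$ for the left side of (\ref{bl}), where $f=(f_1,\dots,f_m)$. We use the duality theorem of \cite{CC} in the following form.

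\begin{prop}\label{dual}
If $X$ is admissible and $f_j$ is the density of $p_j(X)$, then $F_p(X)\le\ln\Lambda_p(f)$. Moreover, $D(p)$ is the least $D$ for which (\ref{bl}) holds.
\end{prop}

\pf The first assertion is Jensen's inequality. Conversely, let the $f_j$ be bounded probability densities of compact support with $\Lambda_p(f)>0$. Let $X$ have density $\prod_jf_j(p_j)^{c_j}/\Lambda_p(f)$. Then $X$ is admissible, and
$$S(X)+\ln\Lambda_p(f)=\sum_jc_j\E\ln f_j(p_j(X))\le\sum_jc_jS(p_j(X))\ .$$
Thus $\Lambda_p(f)\le e^{D(p)}$, and monotone convergence removes the restrictions on $f$. \qed

\rmk It is enough to prove an inequality such as (\ref{bl}) for positive continuous $f_j$. Adding small Gaussians extends it to nonnegative continuous functions, and monotone convergence to lower semicontinuous ones. Every nonnegative integrable function lies below a lower semicontinuous function with almost the same integral.
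\medskip

We shall use three facts about linear data.
\begin{enumerate}
\item[(a)] The best constant in (\ref{bl}) for $p=B$ can be computed with centered Gaussian $f_j$ \cite{BL,L}.
\item[(b)] If $(B,c)$ is simple, then invertible linear changes of variables in $\R^n$ and in the $\R^{n_j}$ turn the $B_j$ into orthogonal projections $P_j$ onto subspaces $E_j\subset\R^n$, with
\begin{equation}\label{geo}
\sum_{j=1}^mc_jP_j=\id\ .
\end{equation}
For such projections $D(P)=0$, and the standard Gaussian vector is extremal \cite{BCCT}.
\item[(c)] If $D(B)<\infty$, then, with $c$ fixed, $D(L)$ is bounded above for linear $L$ in a neighborhood of $B$ \cite{BBFL}.
\end{enumerate}

\section{The nonlinear subadditivity inequality in rank one}

Let $A=\{a_1,\dots,a_m\}$ be nonzero vectors spanning $\R^n$, and let $D(A,c)$ be the best constant for $B_jx=a_j\cdot x$. By \cite{CC}, it is finite exactly when $c$ belongs to the polytope $K_A$ defined by $\sum_jc_j=n$ and $\sum_{j\in J}c_j\le\dim{\rm span}\{a_j:j\in J\}$ for all $J$. Fix $c\in K_A$ with positive entries.

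Let ${\cal B}$ be the family of $n$-element sets $I$ for which $d_I=\det(a_j)_{j\in I}$ is not zero. Define
\begin{equation}\label{Edef}
{\cal E}(c)=\max_\omega\sum_{I\in{\cal B}}\omega_I\ln\frac{d_I^2}{\omega_I}\ ,
\end{equation}
where $\omega$ runs over the probability vectors on ${\cal B}$ with $\sum_{I\ni j}\omega_I=c_j$ for all $j$. We put ${\cal E}(c)=-\infty$ if there are none. As a function on $\R^m$, ${\cal E}$ is concave and upper semicontinuous. The Gibbs variational principle and the Cauchy--Binet formula give
$$\sup_{c'\in\R^m}\big(c'\cdot t+{\cal E}(c')\big)=\ln\sum_Id_I^2\prod_{j\in I}e^{t_j}=\ln\det\Big(\sum_je^{t_j}a_j\otimes a_j\Big)\ .$$
Inverting the Legendre transform, and then evaluating the Gaussian integrals in (a), we find
\begin{equation}\label{cap}
e^{{\cal E}(c)}=\inf_{\alpha_j>0}\frac{\det(\sum_j\alpha_ja_j\otimes a_j)}{\prod_j\alpha_j^{c_j}}\ ,\qquad
2D(A,c)=-{\cal E}(c)-\sum_jc_j\ln c_j\ .
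\end{equation}
In particular ${\cal E}(c)$ is finite. From now on $\omega$ denotes the maximizer in (\ref{Edef}), which is unique by strict concavity.

\begin{defi}\label{orient}
Let $p_1,\dots,p_m$ be locally Lipschitz real functions on an open set $\Omega\subset\R^n$. For $I\in{\cal B}$ put $J_I(x)=\det(\nabla p_j(x))_{j\in I}/d_I$. We say that $p$ is \emph{oriented like $A$} if each $J_I$ is positive almost everywhere, and if $x\mapsto\sum_js_jp_j(x)a_j$ is injective on $\Omega$ for all $s_1,\dots,s_m>0$.
\end{defi}

\begin{thm}\label{rankone}
Let $c\in K_A$ have positive entries, and let $p$ be oriented like $A$. Then for all nonnegative integrable Borel functions $f_j$,
\begin{equation}\label{wbl}
\int_\Omega\prod_{j=1}^mf_j(p_j(x))^{c_j}\prod_{I\in{\cal B}}J_I(x)^{\omega_I}\dd x\le e^{D(A,c)}\prod_{j=1}^m\Big(\int_\R f_j\Big)^{c_j}\ .
\end{equation}
Consequently, for every random vector $X$ in $\Omega$ for which all the terms are finite,
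\begin{equation}\label{wsub}
\sum_{j=1}^mc_jS(p_j(X))\le S(X)+D(A,c)-\sum_{I\in{\cal B}}\omega_I\,\E\ln J_I(X)\ .
\end{equation}
\end{thm}

When $p_j(x)=a_j\cdot x$, all the $J_I$ equal $1$, and (\ref{wsub}) is the inequality of \cite{CC}. The constant is therefore best possible. The proof follows Barthe's transport proof of the linear inequality \cite{B}. The additional observation is that the Cauchy--Binet expansion still has positive terms when only one of its two families of vectors is perturbed.
\medskip

\pf Let the $f_j$ be positive continuous probability densities. Let $T_j:\R\to\R$ be the increasing $C^1$ map with $f_j=(2\pi)^{-1/2}e^{-T_j^2/2}\,T_j'$. For $s_1,\dots,s_m>0$ set
$$\Theta(x)=\sum_js_jT_j(p_j(x))\,a_j\ ,\qquad M=\sum_j\frac{s_j^2}{c_j}\,a_j\otimes a_j\ .$$
Given $x\ne x'$, there are $\tau_j>0$ with $T_j(p_j(x))-T_j(p_j(x'))=\tau_j(p_j(x)-p_j(x'))$. Definition \ref{orient}, applied with the numbers $s_j\tau_j$, shows that $\Theta$ is injective. It is also locally Lipschitz.

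Write $W=\prod_IJ_I^{\omega_I}$. By the Cauchy--Binet formula and the arithmetic--geometric mean inequality, almost everywhere
$$\det D\Theta=\sum_{I\in{\cal B}}d_I^2J_I\prod_{j\in I}s_jT_j'(p_j)\ \ge\ e^{{\cal E}(c)}\,W\prod_j\big(s_jT_j'(p_j)\big)^{c_j}\ .$$
The Schwarz inequality gives $(\xi\cdot\Theta)^2\le(\xi\cdot M\xi)\sum_jc_jT_j(p_j)^2$ for all $\xi$. Hence $\Theta\cdot M^{-1}\Theta\le\sum_jc_jT_j(p_j)^2$, and the area formula yields
\begin{align*}
\int_\Omega W\prod_jf_j(p_j)^{c_j}\dd x
&\le e^{-{\cal E}(c)}\prod_js_j^{-c_j}\int_\Omega(2\pi)^{-n/2}e^{-\Theta\cdot M^{-1}\Theta/2}\det D\Theta\dd x\\
&\le e^{-{\cal E}(c)}\,(\det M)^{1/2}\prod_js_j^{-c_j}\ .
\end{align*}
Put $\alpha_j=s_j^2/c_j$. By (\ref{cap}), the infimum of the last expression is $e^{-{\cal E}(c)/2}\prod_jc_j^{-c_j/2}=e^{D(A,c)}$. This proves (\ref{wbl}).

For (\ref{wsub}), let $f$ be the density of $X$ and $f_j$ that of $p_j(X)$. Apply Jensen's inequality to the expected logarithm of $W(X)\prod_jf_j(p_j(X))^{c_j}/f(X)$, and use (\ref{wbl}). \qed

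\begin{cor}\label{rankonelip}
There are $\eps_0,C>0$, depending only on $A$, such that $D(p)\le D(A,c)+C\eps$ for every $c\in K_A$ with positive entries and every $\eps$-perturbation $p$ with $\eps\le\eps_0$.
\end{cor}

\pf For small $\eps$, we have $\det(\ell_j)_{j\in I}/d_I\ge e^{-C\eps}$ whenever $I\in{\cal B}$ and $|\ell_j-a_j|\le\eps$ for all $j$. Thus $J_I\ge e^{-C\eps}$ almost everywhere. Given $x\ne x'$, there are such vectors $\ell_j$ with $p_j(x)-p_j(x')=\ell_j\cdot(x-x')$. By Cauchy--Binet, $\sum_js_ja_j\otimes\ell_j$ has positive determinant, so it does not annihilate $x-x'$. Hence $p$ is oriented like $A$, and (\ref{wbl}) applies. \qed

\section{The nonlinear subadditivity inequality for simple data}

In higher rank the derivatives $T_j'$ become matrices, and the determinant in the last proof need no longer be positive. A different method is needed.

Let $(B,c)$ be simple, and let $G$ be the extremal Gaussian vector that the change of variables in (b) makes standard. For $a\in\R^n$ and $\lambda>0$, let $\gamma_j^{a,\lambda}$ be the density of $p_j(a)+\lambda B_jG$. For probability densities $f=(f_1,\dots,f_m)$, define
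\begin{equation}\label{dist}
d_p(f)^2=\inf_{a,\lambda}\ \sum_{j=1}^mc_j\int\Big(\sqrt{f_j}-\sqrt{\gamma_j^{a,\lambda}}\Big)^2\ .
\end{equation}
We write $d_p(X)$ for $d_p(f)$ when the $f_j$ are the densities of the $p_j(X)$.

\begin{thm}\label{main}
Let $n\ge2$, and let $(B,c)$ be a simple datum. There are $\eps_0,\kappa,C>0$, depending only on $(B,c)$, such that every $\eps$-perturbation $p$ with $\eps\le\eps_0$ satisfies
$$|D(p)-D(B)|\le C\eps\ .$$
In particular, (\ref{bl}) holds with $D=D(B)+C\eps$. Moreover, for every admissible $X$,
\begin{equation}\label{mainineq}
\sum_{j=1}^mc_jS(p_j(X))\le S(X)+D(B)+C\eps-\kappa\,d_p(X)^2\ .
\end{equation}
\end{thm}

\rmk The order $\eps$ is optimal, since $D((1-t)B)=D(B)-n\ln(1-t)$. The last term in (\ref{mainineq}) takes the place of a description of the cases of equality. For linear maps, remainder terms of this kind are known: see Bennett and Christ \cite{BC}, Ammari \cite{Am}, and Ammari and Figalli \cite{AF}. They do not yield the theorem directly, because $S(p_j(X))$ can be far from $S(B_jX)$ however small $\eps$ is.
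\medskip

The changes of variables in (b) add to $F_p$ a constant independent of $p$, leave $d_p$ unchanged, and multiply $\eps$ by a bounded factor. We may therefore assume that $B_j=P_j$ satisfies (\ref{geo}), that $p_j$ takes values in $E_j$, and that $G$ is standard. A subspace $V$ invariant under all the $P_j$ satisfies $\dim V=\sum_jc_j\dim(P_jV)$, as one sees by taking the trace of (\ref{geo}) on $V$. Hence (\ref{simple}) implies that
\begin{equation}\label{irr}
\text{a symmetric matrix commuting with every $P_j$ is a multiple of $\id$.}
\end{equation}

The proof has three steps.
\medskip

\noindent{\it Step 1:} Assuming a bound $e^{D(p)}\le M$, we prove (\ref{mainineq}) when $d_p(X)$ is small. The assumed bound enters only in a term of higher order, so $M$ may be large.
\medskip

\noindent{\it Step 2:} Under the same assumption, we remove the restriction on $d_p(X)$ by adding Gaussian noise to $X$. This costs $C\eps$ once, whatever the size of the noise.
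\medskip

\noindent{\it Step 3:} We remove the assumption on $D(p)$ by deforming $P$ into $p$.
\medskip

The plan of the first two steps comes from the stability theory of sharp inequalities. Expansion about the nearest extremizer goes back to Bianchi and Egnell \cite{BE}. The separate treatment of small and large values, and the use of a flow to reach a neighborhood of the extremizers, appear in the work of Christ \cite{C1,C2} and of Dolbeault, Esteban, Figalli, Frank and Loss \cite{DEFFL}.

We begin with some notation for the first step. Let $\gamma$ and $\gamma_j$ denote the standard Gaussian measures on $\R^n$ and $E_j$, and also their densities. By (\ref{geo}), $\prod_j\gamma_j(P_jx)^{c_j}=\gamma(x)$. The substitution
\begin{equation}\label{rescale}
p_j(x)\ \to\ \lambda^{-1}\big(p_j(a+\lambda x)-p_j(a)\big)\ ,\qquad f_j(y)\ \to\ \lambda^{n_j}f_j(p_j(a)+\lambda y)
\end{equation}
preserves $\eps$, $D(p)$, $\Lambda_p(f)$ and $d_p(f)$. This invariance is the reason that the Lipschitz class suits the method.

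Suppose that $p_j(0)=0$, and put $P_j^\perp=\id-P_j$ and $\Psi_j(x)=p_j(x)+P_j^\perp x$. Then $\Psi_j$ is a bi-Lipschitz bijection of $\R^n$, with $D\Psi_j^{\pm1}=\id+O(\eps)$ and $|\Psi_j^{\pm1}(x)-x|\le2\eps|x|$. By the mean value theorem, for every Schwartz function $k$ and every function $J=1+O(\eps)$,
\begin{equation}\label{schw}
\|J\cdot(k\circ\Psi_j^{\pm1})-k\|_{L^2({\rm d}x)}\le C_k\,\eps\ .
\end{equation}
Define $V_j:L^2(\gamma_j)\to L^2(\gamma)$ by
$$V_ju=\rho_j\cdot(u\circ p_j)\ ,\qquad \rho_j(x)=\left(\frac{\gamma_j(p_j(x))}{\gamma_j(P_jx)}\right)^{1/2}\ .$$
Equivalently, $\sqrt\gamma\,V_ju=\big(\sqrt\gamma\cdot(u\circ P_j)\big)\circ\Psi_j$. A change of variables and (\ref{schw}) give
\begin{equation}\label{Vnorm}
\|V_ju\|=(1+O(\eps))\|u\|\ ,\qquad \|\rho_j-1\|_{L^2(\gamma)}\le C\eps\ .
\end{equation}

Give ${\cal H}=\bigoplus_jL^2(\gamma_j)$ the norm $\|u\|^2=\sum_jc_j\|u_j\|^2$. Let ${\cal T}\subset{\cal H}$ consist of the tuples
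$$u_j(y)=\xi\cdot y+t(|y|^2-n_j)\ ,\qquad y\in E_j\ ,$$
with $\xi\in\R^n$ and $t\in\R$ independent of $j$. Let $\Pi$ be the orthogonal projection onto the sum of ${\cal T}$ and the tuples of constants. Finally, for $v\in\R^m$ put
$$Q(v)=\sum_jc_jv_j^2-\Big(\sum_jc_jv_j\Big)^2\ .$$
The operator $V_j$ is in general not close in norm to $u\mapsto u\circ P_j$. The first lemma shows that the spectral gap of the linear problem nevertheless persists.

\begin{lm}\label{gap}
There are $\kappa_0,C>0$, depending only on the datum, such that if $\eps$ is small and $p(0)=0$, then for all $u\in{\cal H}$,
$$\int Q(V_1u_1,\dots,V_mu_m)\dd\gamma\ \ge\ \kappa_0\|u\|^2-C\|\Pi u\|^2\ .$$
\end{lm}

\pf Put $U_j=V_ju_j$. The left side is $\sum_jc_j\|U_j\|^2-\|\sum_jc_jU_j\|^2$, and it splits according to the degree in the Hermite expansion. Superscripts will indicate degrees.

{\it Degrees at most two.} Pair $U_j$ with a polynomial $q$ of degree at most two, change variables by $\Psi_j$, and use (\ref{schw}) with $k=q\sqrt\gamma$. Together with (\ref{Vnorm}), this shows that
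\begin{equation}\label{low}
\|U_j^{\le2}-u_j^{\le2}\circ P_j\|\le C\eps\|u\|\ ,\qquad \|U_j^{\ge3}\|^2=\|u_j^{\ge3}\|^2+O(\eps)\|u\|^2\ .
\end{equation}
In these degrees we may thus replace $U_j$ by $u_j\circ P_j$, with an error $O(\eps)\|u\|^2$.

Write $u_j^1(y)=\xi_j\cdot y$ with $\xi_j\in E_j$, and $u_j^2(y)=y\cdot H_jy-{\rm tr}\,H_j$ with $H_j=P_jH_jP_j$ symmetric. Put $\xi=\sum_jc_j\xi_j$ and $H=\sum_jc_jH_j$. By (\ref{geo}), degrees one and two contribute
$$\sum_jc_j|\xi_j-P_j\xi|^2+2\sum_jc_j|H_j-P_jH|^2\ ,$$
where matrices and tensors carry the Hilbert--Schmidt norm. If this vanishes, then $\xi_j=P_j\xi$, and each $P_jH$ is symmetric, so that $H$ is a multiple of $\id$ by (\ref{irr}). This nonnegative form on a finite dimensional space therefore has kernel ${\cal T}$. Degree zero contributes at least $-C\|\Pi u\|^2$. Altogether, the degrees at most two contribute at least
$$\kappa_1\|u^{\le2}\|^2-C\|\Pi u\|^2-C\eps\|u\|^2\ ,\qquad\kappa_1>0\ .$$

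{\it Approximate constancy along $E_j^\perp$.} Let $\partial_e^*=-\partial_e+e\cdot x$ be the adjoint of $\partial_e$ in $L^2(\gamma)$. Let $N=\sum_e\partial_e^*\partial_e$, the sum being over an orthonormal basis of $\R^n$, so that $N$ multiplies the part of degree $l$ by $l$. Let $N_j$ be the same sum over an orthonormal basis of $E_j^\perp$. Put $t_j=N_jN^{-1}$, with $t_j=0$ on constants. This operator preserves degrees and satisfies $0\le t_j\le1$. We claim that
\begin{equation}\label{cone}
\|t_jU_j\|\le C\eps\|u\|\ .
\end{equation}

Let $e\in E_j^\perp$ be a unit vector, let $q$ be any polynomial, and put $k=q\sqrt\gamma$ and $\psi=\sqrt\gamma\cdot(u_j\circ P_j)$. Then
$$\langle U_j,\partial_e^*q\rangle=\int\psi(\Psi_j(x))\Big(-\nabla k\cdot e+\tfrac12(e\cdot x)k\Big)\dd x\ .$$
On the other hand, $\partial_e\psi+\frac12(e\cdot x)\psi=0$. Test this equation against $k\circ\Psi_j^{-1}$ and change variables. Since $e\cdot\Psi_j(x)=e\cdot x$, the result is
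$$0=\int\psi(\Psi_j(x))\Big(-\nabla k\cdot(D\Psi_j)^{-1}e+\tfrac12(e\cdot x)k\Big)\det D\Psi_j\dd x\ .$$
Subtract the two identities, and use $\int(|\nabla k|^2+\frac14|x|^2k^2)\dd x=\langle q,(N+\frac n2)q\rangle$. We obtain
$$|\langle U_j,\partial_e^*q\rangle|\le C\eps\|u\|\,\|(N+1)^{1/2}q\|\ .$$
If $g$ is a polynomial of mean zero, then $q=\partial_eN^{-1}g$ satisfies $\|(N+1)^{1/2}q\|\le\|g\|$. Summing over $e$ gives $|\langle U_j,t_jg\rangle|\le C\eps\|u\|\|g\|$, which is (\ref{cone}).

{\it Degrees at least three.} For a tensor $T$, let $P_j^{(i)}T$ denote the action of $P_j$ on its $i$th index. For a symmetric matrix $H$, (\ref{geo}) gives
$$|H|^2-\sum_jc_j|P_jHP_j|^2=\sum_jc_j|P_jHP_j^\perp|^2\ ,$$
which by (\ref{irr}) vanishes only on multiples of $\id$. Since $n\ge2$, a symmetric tensor of the form $T_{abc}=\delta_{ab}\xi_c$ is zero. By compactness, there is therefore $\kappa_2\in(0,1)$ such that
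$$\sum_jc_j|P_j^{(1)}P_j^{(2)}T|^2\le(1-\kappa_2)|T|^2$$
for symmetric tensors of order three. Fixing the remaining indices extends this, with the same $\kappa_2$, to every order $l\ge3$.

Identify the Hermite polynomials of degree $l$ with symmetric tensors of order $l$ in the usual way. Then $1-t_j$ acts as $l^{-1}\sum_{i=1}^lP_j^{(i)}$, so that, with $\kappa_3=2\kappa_2/3$,
$$\sum_jc_j|(1-t_j)T|^2=\frac1l|T|^2+\Big(1-\frac1l\Big)\sum_jc_j|P_j^{(1)}P_j^{(2)}T|^2\le(1-\kappa_3)|T|^2\ .$$
Let $g=\sum_jc_jU_j^{\ge3}$. By this bound, (\ref{cone}) and the Schwarz inequality,
\begin{align*}
\|g\|^2&=\sum_jc_j\langle(1-t_j)g,U_j^{\ge3}\rangle+\sum_jc_j\langle g,t_jU_j\rangle\\
&\le\|g\|\Big((1-\kappa_3)\sum_jc_j\|U_j^{\ge3}\|^2\Big)^{1/2}+C\eps\|g\|\|u\|\ .
\end{align*}
In view of (\ref{low}), the degrees at least three contribute at least $\kappa_3\|u^{\ge3}\|^2-C\eps\|u\|^2$. Adding the two contributions proves the lemma. \qed
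\medskip

Next we compare $Q$ with the function
$$\Delta(v)=1+\sum_jc_j\big((1+v_j)^2-1\big)-\prod_j(1+v_j)^{2c_j}\ ,\qquad v\in[-1,\infty)^m\ .$$
Write $c(J)=\sum_{j\in J}c_j$. Call $v$ {\em $\eta$-light} if $c(\{j:|v_j|>\eta\})\le1$. For $b>0$ let
$$\tau_b(t)=\max\{-b,\min\{t,b\}\}\ ,\qquad\phi(t)=\tfrac12\big(t+\tau_b(t)\big)\ ,$$
and apply $\phi$ to vectors entry by entry. The function $\phi$ is $1$-Lipschitz, equals $t$ on $[-b,b]$, and satisfies $|t|/2\le|\phi(t)|\le|t|$.

\begin{lm}\label{point}
For every $\sigma>0$ there are $b,\eta\in(0,1/2]$ such that
\begin{equation}\label{light}
\Delta(v)\ge2Q(\phi(v))-\sigma|v|^2\qquad\text{if $v$ is $\eta$-light.}
\end{equation}
For every $v\in[-1,\infty)^m$,
\begin{equation}\label{heavy}
\Delta(v)\ge2Q(\phi(v))-3\sum_jc_j-\prod_j(1+v_j)^{2c_j}\ .
\end{equation}
\end{lm}

\pf Taylor's formula gives $\Delta(v)=2Q(v)+O(|v|^3)$. Choose $\delta\le1/2$ such that $|\Delta(v)-2Q(v)|\le\sigma|v|^2/2$ for $|v|\le\delta$. Then choose $b\le\delta$ with $b^2\le\sigma\delta^2/2$. This already proves (\ref{light}) for $|v|\le b$.

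Suppose next that $v$ vanishes outside a set $J$ with $c(J)\le1$. Let $\zeta$ be a random variable equal to $v_j$ with probability $c_j$ for $j\in J$, and to $0$ with the remaining probability. Then $Q(v)={\rm Var}\,\zeta$ and $Q(\phi(v))={\rm Var}\,\phi(\zeta)\le Q(v)$. The arithmetic--geometric mean inequality gives
$$\Delta(v)\ge\E(1+\zeta)^2-(\E(1+\zeta))^2={\rm Var}\,\zeta\ .$$
Also $2{\rm Var}\,\phi(\zeta)\le\frac12(\sqrt{{\rm Var}\,\zeta}+b)^2\le{\rm Var}\,\zeta+b^2$. Use the Taylor estimate if $|v|\le\delta$, and the last two bounds if $|v|>\delta$. In both cases
\begin{equation}\label{sparse}
\Delta(v)\ge2Q(\phi(v))-\sigma|v|^2/2\ .
\end{equation}

Now let $v$ be $\eta$-light with $|v|>b$. Let $J=\{j:|v_j|>\eta\}$, and let $v'$ agree with $v$ on $J$ and vanish elsewhere. Since $\prod_{j\in J}(1+v_j)^{2c_j}\le(1+|v|)^2$, and the other factors are $1+O(\eta)$,
$$|\Delta(v)-\Delta(v')|+2|Q(\phi(v))-Q(\phi(v'))|\le C\eta(1+|v|^2)\le C\eta(1+b^{-2})|v|^2\ .$$
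For small $\eta$ this is at most $\sigma|v|^2/2$, and (\ref{light}) follows from (\ref{sparse}) for $v'$.

Finally, (\ref{heavy}) follows from $Q(\phi(v))\le\sum_jc_j\phi(v_j)^2$ and the bound $2\phi(t)^2\le(1+t)^2+2$, valid for $t\ge-1$. \qed

\begin{prop}\label{local}
For every $M\ge1$ there are $\theta_0,\eps_1,\kappa,C>0$, depending only on $M$ and the datum, with the following property. If $p$ is an $\eps$-perturbation with $\eps\le\eps_1$ and $e^{D(p)}\le M$, and $f$ is a tuple of probability densities with $d_p(f)\le\theta_0$, then
$$\Lambda_p(f)\le1+C\eps-\kappa\,d_p(f)^2\ .$$
\end{prop}

\pf We shall choose $\sigma$, then $b$ and $\eta$ from Lemma \ref{point}, and last $\theta_0$ and $\eps_1$. Constants written $C$ do not depend on $\sigma$, while those written $C_\sigma$ may. Put $\theta=d_p(f)$.

{\it Normalization.} If $(a,\lambda)$ leaves every compact subset of $\R^n\times(0,\infty)$, then along a subsequence at least one of the functions $(\gamma_j^{a,\lambda})^{1/2}$ tends weakly to zero in $L^2$. The infimum in (\ref{dist}) is therefore attained when $\theta_0^2<2\min_jc_j$. By (\ref{rescale}) we may assume that it is attained at $(0,1)$ and that $p(0)=0$. Write $f_j=(1+w_j)^2\gamma_j$ with $w_j\ge-1$. Then $\|w\|=\theta$ and $\int w_j\dd\gamma_j=-\|w_j\|^2/2$.

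Near $(a,\lambda)=(0,1)$ we have, in $L^2(\gamma_j)$,
$$\big(\gamma_j^{a,\lambda}/\gamma_j\big)^{1/2}-1=\tfrac12\,a\cdot y+\tfrac12(\lambda-1)(|y|^2-n_j)+O\big(\eps|a|+|a|^2+|\lambda-1|^2\big)\ .$$
Choose $(a,\lambda)$ so that the linear terms equal the projection $w'$ of $w$ onto ${\cal T}$. Minimality gives $\theta\le\|w-w'\|+C(\eps+\|w'\|)\|w'\|$. Since $\|w'\|^2\le2\theta(\theta-\|w-w'\|)$, it follows that $\|w'\|\le C\eps\theta$ when $\theta_0$ is small. Thus
\begin{equation}\label{orth}
\|\Pi w\|\le C(\eps+\theta)\theta\ .
\end{equation}

Put $v_j=V_j(1+w_j)-1=V_jw_j+\rho_j-1$. Then $v_j\ge-1$ and $(1+v_j(x))^2=f_j(p_j(x))/\gamma_j(P_jx)$. By (\ref{Vnorm}), $\|v_j\|\le C(\theta+\eps)$ and $\int(1+v_j)^2\dd\gamma=1+O(\eps)$. Hence
\begin{equation}\label{expand}
\Lambda_p(f)=\int\prod_j(1+v_j)^{2c_j}\dd\gamma\le1+C\eps-\int\Delta(v)\dd\gamma\ .
\end{equation}

{\it The exceptional set.} Let $\Omega$ be the set of $x$ at which $v(x)$ is not $\eta$-light. For a unit vector $x$ we have $1=\sum_jc_j|P_jx|^2\le c(\{j:P_jx\ne0\})$. Equality would make $x$ an eigenvector of every $P_j$, contrary to (\ref{irr}). By compactness of the sphere, there is $\beta>0$ such that
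\begin{equation}\label{many}
c(\{j:|P_jx|\ge2\beta|x|\})>1\qquad\text{for all }x\ .
\end{equation}
Let $s=\min\{c(J):c(J)>1\}$, so that $s>1$. Put $R=\eps^{-1/4}$ and
$$\Gamma_j=\{y\in E_j:\ |w_j(y)|>\eta/4\ \text{ or }\ |y|>\beta R\}\ .$$

We claim that $c(\{j:p_j(x)\in\Gamma_j\})>1$ for every $x\in\Omega$. If $|x|>R$, this follows from (\ref{many}) when $\eps\le\beta$. If $|x|\le R$, then $|\ln\rho_j(x)|\le\eps|x|^2\le\sqrt\eps$. For small $\eps_1$, the inequality $|v_j(x)|>\eta$ then forces $|w_j(p_j(x))|>\eta/4$, and the claim follows.

By Markov's inequality, $\gamma_j(\Gamma_j)\le C_\sigma(\theta^2+\eps)$. The same bound holds for $\int_{\Gamma_j}f_j$, which is at most $2\gamma_j(\Gamma_j)+2\|w_j\|^2$. For each $J$ with $c(J)>1$, apply (\ref{bl}) with constant $M$, replacing $f_j$ by $f_j1_{\Gamma_j}$ for $j\in J$. Summing over $J$, we get
$$\int_\Omega\prod_j(1+v_j)^{2c_j}\dd\gamma\le C_\sigma(\theta^2+\eps)^s\ .$$
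The same argument with $\gamma_j$ in place of $f_j$ bounds $\int_\Omega\prod_j\rho_j^{2c_j}\dd\gamma$. Now $\prod_j\rho_j^{2c_j}\ge1/2$ for $|x|\le R$, and $\gamma(\{|x|>R\})\le C\eps$. Hence $\gamma(\Omega)\le C_\sigma(\theta^2+\eps)^s+C\eps$. Using (\ref{heavy}) on $\Omega$ and (\ref{light}) on its complement, we conclude that
\begin{equation}\label{Delta}
\int\Delta(v)\dd\gamma\ge2\int Q(\phi(v))\dd\gamma-C\sigma\theta^2-C_\sigma(\theta^{2s}+\eps)\ .
\end{equation}

{\it The quadratic term.} Let $u_j=\phi(w_j)$, so that $\theta/2\le\|u\|\le\theta$. Since $\rho\tau_b(t)=\tau_{\rho b}(\rho t)$, we have
$$|\phi(\rho t+\rho-1)-\rho\phi(t)|\le2|\rho-1|\qquad\text{for all }\rho>0,\ t\in\R\ .$$
Thus $\|\phi(v_j)-V_ju_j\|\le C\eps$ by (\ref{Vnorm}).

The function $u_j-w_j$ is bounded in modulus by $|w_j|$. It vanishes outside $\{|w_j|>b\}$, a set of measure at most $C_\sigma\theta^2$. Pairing it with polynomials of degree at most two, and using H\"older's inequality with exponents $2,4,4$, we get $\|\Pi(u-w)\|\le C_\sigma\theta^{3/2}$. Lemma \ref{gap} and (\ref{orth}) now give
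$$\int Q(\phi(v))\dd\gamma\ge\frac{\kappa_0}4\theta^2-C_\sigma\theta^3-C\eps\ .$$
Together with (\ref{expand}) and (\ref{Delta}), this yields
$$\Lambda_p(f)\le1-\Big(\frac{\kappa_0}2-C\sigma\Big)\theta^2+C_\sigma\big(\theta^3+\theta^{2s}+\eps\big)\ .$$
Choose $\sigma$ with $C\sigma\le\kappa_0/4$. Since $s>1$, the proposition follows for small $\theta_0$. \qed
\medskip

This completes the first step. The second rests on an entropic form of Ball's convolution inequality (see \cite{B,BCCT}). Nonlinear forms of that inequality for smoother maps are central in \cite{BBBCF,D2}. On the entropy side no smoothness is needed, and the error does not depend on the scale.

\begin{lm}\label{noise}
Let $X$ be admissible and independent of $G$. Then for every $r>0$,
$$F_p(X)\le D(p)+F_p(X+rG)+n\ln(1+\eps\sqrt n)\ .$$
\end{lm}

\pf Let $Z=X+rG$ and $Y_j=p_j(X)$. Write $S(\,\cdot\,|Z)$ for the averaged conditional entropy, and $I(X;Z)=S(X|Z)-S(X)$ for the mutual information. Then $I(X;Z)=S(rG)-S(Z)$ is finite, and so is $I(Y_j;Z)\le I(X;Z)$. Almost every conditional law of $X$ given $Z$ is admissible. Therefore
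\begin{align*}
F_p(X)&=\Big(\sum_jc_jS(Y_j|Z)-S(X|Z)\Big)+I(X;Z)-\sum_jc_jI(Y_j;Z)\\
&\le D(p)+S(rG)-S(Z)-\sum_jc_jI(Y_j;Z)\ .
\end{align*}
Applying a function to $Z$ cannot increase mutual information, and conditioning cannot decrease $S$. Hence
$$I(Y_j;Z)\ge S(p_j(Z)|Y_j)-S(p_j(Z))\ge S(p_j(Z)-Y_j)-S(p_j(Z))\ .$$
Since $|p_j(Z)-Y_j|\le r|P_jG|+\eps r|G|$, the second moment of $p_j(Z)-Y_j$ is at most $n_jr^2(1+\eps\sqrt n)^2$. Isotropic Gaussians minimize $S$ for a given second moment, so
$$S(p_j(Z)-Y_j)\ge S(rP_jG)-n_j\ln(1+\eps\sqrt n)\ .$$
It remains to use $\sum_jc_jS(rP_jG)=S(rG)$. \qed

\begin{prop}\label{improve}
For every $M\ge1$ there are $\eps_2,\kappa,C>0$, depending only on $M$ and the datum, with the following property. If $p$ is an $\eps$-perturbation with $\eps\le\eps_2$ and $e^{D(p)}\le M$, then $F_p(X)\le C\eps-\kappa d_p(X)^2$ for every admissible $X$. In particular, $D(p)\le C\eps$.
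\end{prop}

\pf If $d_p(X)\le\theta_0$, the bound on $F_p(X)$ follows from Propositions \ref{dual} and \ref{local}. Suppose that $d_p(X)>\theta_0$.

The law of $X+rG$ is continuous in total variation for $r\in[0,\infty)$, so $r\mapsto d_p(X+rG)$ is continuous. As $r\to\infty$, the total variation distance between the laws of $X+rG$ and $rG$ tends to zero. Moreover $d_p(rG)\le C\eps$ for every $r>0$. To see this, reduce by (\ref{rescale}) to $r=1$ and $p(0)=0$. By (\ref{schw}), the laws of $\Psi_j(G)$ and $G$ are within Hellinger distance $C\eps$, and applying $P_j$ does not increase this distance.

For small $\eps_2$, there is thus an $r>0$ with $d_p(X+rG)=\theta_0$. By Lemma \ref{noise} and the case already treated, and after decreasing $\eps_2$,
\begin{equation}\label{far}
F_p(X)\le D(p)+C\eps-\kappa\theta_0^2\le D(p)-\kappa\theta_0^2/2\ .
\end{equation}
Taking the supremum over both kinds of $X$, we get
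$$D(p)\le\max\{C\eps,\ D(p)-\kappa\theta_0^2/2\}\ .$$
Since $D(p)$ is finite, $D(p)\le C\eps$. Insert this in (\ref{far}) and use $d_p(X)^2\le2\sum_jc_j$. This gives the assertion, with a smaller $\kappa$. \qed
\medskip

For the third step we use the standard triangulation of $\R^n$ of mesh $r$. In it, each cube of the lattice $r\mathbb Z^n$ is cut into $n!$ congruent simplices according to the order of the coordinates.

\begin{lm}\label{step}
There are $\eps_3>0$ and $M_0\ge1$, depending only on the datum, with the following property. Let $p$ and $q$ be $\eps_3$-perturbations, and let $r>0$. Suppose that $q$ is affine on each simplex of mesh $r$, and that $|p_j-q_j|\le r$ everywhere for all $j$. Then $e^{D(q)}\le M_0e^{D(p)}$.
\end{lm}

\pf Choose $\eps_3$ by (c). Let the $f_j$ be probability densities, and put
$$\tilde f_j(y)=\int_{|y'-y|\le3\sqrt n\,r}f_j(y')\dd y'\ .$$
If $\Sigma$ is a simplex and $x\in\Sigma$, then $q_j(\Sigma)$ lies within distance $3\sqrt n\,r$ of $p_j(x)$. The linear inequality for the affine maps $q_j|_\Sigma$ therefore gives
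$$\int_\Sigma\prod_jf_j(q_j(x'))^{c_j}\dd x'\le C\prod_j\tilde f_j(p_j(x))^{c_j}\qquad\text{for every }x\in\Sigma\ .$$
Average over $x\in\Sigma$ and sum over $\Sigma$. This yields $\Lambda_q(f)\le Cr^{-n}\Lambda_p(\tilde f)$. Finally, $\int\tilde f_j\le Cr^{n_j}$ and $\sum_jc_jn_j=n$, so the powers of $r$ cancel. \qed
\medskip

\noindent{\bf Proof of Theorem \ref{main}:} Take $M=2M_0$ in Proposition \ref{improve}, and let $C_*$ be the resulting constant $C$. Choose $\eps_*\le\min\{\eps_2,\eps_3\}$ with $e^{C_*\eps_*}\le2$.

First let $p=P+g$ be an $\eps$-perturbation with $\eps\le\eps_*$, where $g$ is bounded and is affine on each simplex of some mesh $r$. Choose an integer $K\ge1$ with $|g_j|\le Kr$ for all $j$, and let $p^i=P+(i/K)g$ for $0\le i\le K$. We have $D(p^0)=0$. If $D(p^i)\le C_*\eps$, then Lemma \ref{step} gives $e^{D(p^{i+1})}\le2M_0$, and Proposition \ref{improve} improves this to $D(p^{i+1})\le C_*\eps$. By induction $D(p)\le C_*\eps$, whatever the values of $K$ and $r$.

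Now let $p=P+g$ be any $\eps$-perturbation with $\eps\le\eps_0=\eps_*/\sqrt n$. Compose $g$ with the nearest point projection of $\R^n$ onto the ball of radius $k$, and let $g^{(k)}$ be the piecewise affine interpolant of the result, of mesh $1/k$. On each simplex, every partial derivative of $g_j^{(k)}$ is a difference quotient along an edge. Thus $g_j^{(k)}$ is bounded and has Lipschitz constant at most $\eps\sqrt n$. Also $g^{(k)}\to g$ pointwise. For continuous probability densities $f_j$, Fatou's lemma gives
$$\Lambda_p(f)\le\liminf_{k\to\infty}\Lambda_{P+g^{(k)}}(f)\le e^{C_*\eps\sqrt n}\le2\ .$$
By Proposition \ref{dual} and the remark after it, $e^{D(p)}\le2\le M$. Proposition \ref{improve} now applies to $p$ itself, and gives (\ref{mainineq}) and $D(p)\le C_*\eps$.

For the lower bound, estimate the second moment of $p_j(G)-p_j(0)$ as in the proof of Lemma \ref{noise}. This gives $D(p)\ge F_p(G)\ge-n\ln(1+\eps\sqrt n)$. \qed

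\section{Consequences of the nonlinear subadditivity inequalities}

The first consequence is that, for the data considered here, the theorem of \cite{BBBCF} requires only one continuous derivative.

\begin{thm}\label{C1}
Let $p_1,\dots,p_m$ be $C^1$ near $x_0\in\R^n$, and let $B_j=Dp_j(x_0)$. Suppose that $(B,c)$ is a simple datum, or a datum of rank one with finite constant. Let $U_r$ be the closed ball of radius $r$ about $x_0$, and put $\eps(r)=\max_j\sup_{U_r}\|Dp_j-B_j\|$. Then for all small $r$ and all nonnegative integrable $f_j$,
$$\int_{U_r}\prod_{j=1}^mf_j(p_j(x))^{c_j}\dd x\le e^{D(B)+C\eps(r)}\prod_{j=1}^m\Big(\int f_j\Big)^{c_j}\ ,$$
where $C$ depends only on $(B,c)$.
\end{thm}

\pf Extend $p_j-B_j$ from $U_r$ to $\R^n$ by composing it with the nearest point projection onto $U_r$. The extension has Lipschitz constant at most $\eps(r)$. Apply Corollary \ref{rankonelip} or Theorem \ref{main}. \qed
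\medskip

The second consequence concerns perturbations of addition that need not be small.

\begin{thm}\label{epi}
Let $\varphi:\R^2\to\R$ be locally Lipschitz, with $\varphi_x,\varphi_y>0$ almost everywhere. Then (\ref{young}) holds whenever $0<c_j<1$ and $c_1+c_2+c_3=2$. Moreover, if $X$ and $Y$ are independent real random variables, and the three entropies and two expectations below are finite, then
\begin{equation}\label{epi2}
e^{-2S(\varphi(X,Y))}\ \ge\ e^{-2S(X)+2\E\ln\varphi_x(X,Y)}+e^{-2S(Y)+2\E\ln\varphi_y(X,Y)}\ .
\end{equation}
\end{thm}

For $\varphi(x,y)=x+y$, (\ref{epi2}) is the Shannon--Stam inequality.
\medskip

\pf Take $A=\{e_1,e_2,e_1+e_2\}$ and $p=(x,y,\varphi)$. Then $J_{12}=1$, $J_{13}=\varphi_y$ and $J_{23}=\varphi_x$. Suppose that $(s_1x+s_3\varphi,\ s_2y+s_3\varphi)$ takes the same value at two points. Then the increments of $x$ and $y$ both have the sign opposite to that of $\varphi$. Since $\varphi$ is nondecreasing in each variable, all three increments vanish. Thus $p$ is oriented like $A$.

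The constraints in (\ref{Edef}) force $\omega_{23}=1-c_1$, $\omega_{13}=1-c_2$ and $\omega_{12}=1-c_3$. By (\ref{cap}),
$$2D(A,c)=\sum_{j=1}^3\big((1-c_j)\ln(1-c_j)-c_j\ln c_j\big)\ ,$$
and (\ref{wbl}) becomes (\ref{young}).

Now take $c=(1-t\lambda,\ 1-t(1-\lambda),\ t)$ with $0<t,\lambda<1$. Then $2D(A,c)=t\lambda\ln\lambda+t(1-\lambda)\ln(1-\lambda)+O(t^2)$. Use $S(X,Y)=S(X)+S(Y)$ in (\ref{wsub}), divide by $t$, and let $t\to0$. If $\alpha$ and $\alpha'$ denote the two exponents on the right side of (\ref{epi2}), the result is
$$-2S(\varphi(X,Y))\ge\lambda(\alpha-\ln\lambda)+(1-\lambda)(\alpha'-\ln(1-\lambda))\ .$$
The supremum of the right side over $\lambda$ is $\ln(e^\alpha+e^{\alpha'})$. \qed

\end{document}
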